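# On Spectral Estimation by ℓ₁ Minimization without a Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**—Error bounds for ℓ₁ spectral estimation require a tuning parameter that is large enough to reject the noise. We ask what the magnitude of the estimate represents when the parameter is too small, and in particular when the noisy samples are fitted exactly.

For the gridless method we show that the damage is local. For every value of the parameter, including zero, the transportation error in a frequency window is controlled by the number of resolution cells in that window. In white noise, exact interpolation recovers the magnitudes and frequencies of separated lines at the Cramér–Rao order, without the logarithmic factor in the known bounds for the tuned method. The worst case version of the bound fails by a power of the sample size on grids with a fixed integer oversampling factor. We also identify the remaining mass. In stationary Gaussian noise it converges, after scaling, to a universal constant times the square root of the spectral density.

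**Index Terms**—Spectral estimation, basis pursuit, transportation distance, overfitting, dual polynomials.

## I. INTRODUCTION

Let $N$ samples of $L$ sinusoids in noise be given by

$$y=Ax_{\rm true}+w,\qquad x_{\rm true}=\sum_{\lambda\in\Lambda}\alpha_\lambda e(\lambda),\qquad \alpha_\lambda\ne0. \tag{1}$$

Here $e(\lambda)$ is the unit mass at $\lambda\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and $A$ acts on complex measures by

$$Ax=\int a(\theta)\,dx(\theta),\qquad a(\theta)=N^{-1/2}(1,e^{i\theta},\dots,e^{i(N-1)\theta})^T.$$

Thus a sinusoid of unit amplitude has $|\alpha_\lambda|=\sqrt N$.

Karlsson and Ning [1] proposed to judge an ℓ₁ estimate $x_{\rm est}$ by the cost of transporting its magnitude $|x_{\rm est}|$ to $|x_{\rm true}|$. Their bounds presuppose a correctly chosen noise level [1, Remark 9]. With too small a level, the estimate must spend mass on fitting the noise. For an exact fit this mass has order $N$, far more than the mass of the lines, so no bound over the whole circle can be informative. But a transportation cost is a sum of contributions from different frequencies, and one can ask where it is incurred. *Does the mass that fits the noise disturb the mass that represents the lines, and where does it go?*

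We answer both parts. Section II recalls the methods and what is known about them. Section III shows that on an oversampled grid the noise can pile up into a false line. Section IV localizes the transportation distance. Section V gives a worst case bound for the gridless method with arbitrary tuning. Section VI gives a bound of optimal order for white noise and finds the limiting distribution of the spurious mass.

Our notation is as follows. Put $n=N-1$ and $z=e^{-i\theta}$, and let $\mathcal P[j,k]$ be the span of $z^j,\dots,z^k$. Integrals written without a differential are taken against normalized Lebesgue measure $m$. For a vector $q$ we write $Q=A^*q\in\mathcal P[0,n]$, that is, $Q(\theta)=a(\theta)^*q$, and similarly $W=A^*w$. Then

$$q^*Ax=\int\bar Q\,dx,\qquad q^*w=N\int\bar QW.$$

With $\partial=N^{-1}d/d\theta$, Bernstein's inequality reads $\|\partial P\|_\infty\le (D/N)\|P\|_\infty$ for $P\in\mathcal P[-D,D]$. The Fejér kernel $\mathcal F_D$ has coefficients $(1-|k|/D)_+$. It satisfies $0\le\mathcal F_D(\theta)\le\pi^2/(D\theta^2)$ for $|\theta|\le\pi$, so its mass outside $[-\rho,\rho]$ is at most $\pi/(D\rho)$. The letters $C,c,N_0$ denote positive absolute constants, which may change between occurrences.

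## II. ℓ₁ METHODS AND THEIR TUNING

Let $\|x\|_1=|x|(\mathbb T)$. For $\tau\ge0$, let $x_{\rm est}$ be any minimizer in

$$F_\tau(y)=\min_x\ \|x\|_1+\frac1{2\tau}\|y-Ax\|_2^2. \tag{2}$$

For $\tau=0$ this means basis pursuit, with the constraint $Ax=y$. The dual problem is

$$F_\tau(y)=\max_{\|Q\|_\infty\le1}\ \operatorname{Re}q^*y-\frac\tau2\|q\|_2^2. \tag{3}$$

For $\tau>0$, the residual $y-Ax_{\rm est}$ equals $\tau q$ and is the projection of $y$ onto the convex set $\{r:\|A^*r\|_\infty\le\tau\}$.

The form used in [1] minimizes $\|x\|_1$ subject to $\|y-Ax\|_2\le\epsilon$. For every $\epsilon\geq 0$, its solutions solve (2) with $\tau=\|A^*(y-Ax_{\rm est})\|_\infty$.

The closest known result, in our normalization, is the following.

**Theorem 1** ([3, Theorem 2 and Lemma 3]): *Let $N>256$ be odd, let the points of $\Lambda$ be more than $8\pi/N$ apart, and let $w$ be white Gaussian noise of variance $\sigma^2$. Let $\tau$ be a sufficiently large constant times $\sigma\sqrt{\log N}$, and let $B_\lambda$ be the arc of radius $0.32\pi/N$ about $\lambda$. With high probability, each of*

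$$|x_{\rm est}|\Big(\mathbb T\setminus\bigcup_\lambda B_\lambda\Big),\qquad \sum_\lambda\int_{B_\lambda}N^2(\theta-\lambda)^2d|x_{\rm est}|,\qquad |x_{\rm est}(B_\lambda)-\alpha_\lambda|$$

*is $O(L\sigma\sqrt{\log N})$.*

Li and Tang [6] recover the exact number of lines, with errors $O(\sigma\sqrt{\log N})$ per line, under further conditions on the signal to noise ratio and the dynamic range. These results, the bounds in [2], [4], [5], and the transport bounds in [7] all require the regularization to dominate the noise. The method of [8] estimates an unknown $\sigma$ in order to stay in that regime.

Exact fitting of noise has been analysed for Gaussian random matrices, with global error bounds [9], [10]. For Fourier data, the extra spikes produced by a continuous spectrum were observed in [11]. We know of no earlier result showing that lines survive an exact fit of noise whose power is comparable to their own.

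## III. MOTIVATING EXAMPLE

Let $\delta=\|W\|_\infty$ and $\tau=0$, and restrict $x$ to $K$ equispaced frequencies that include $\Lambda$. If $K=N$, then $A$ is unitary and each coefficient is wrong by at most $\delta$. The error in a window is then at most $\delta$ times the number of grid points in it. This is the behavior we would like to retain in a coherent dictionary.

It is not retained on oversampled grids. Let $n$ be even and $K=rn$ for an integer $r\ge2$. For $-n/2<j\le n/2$, choose the grid points

$$\theta_j=\frac{2\pi j}{n}\quad(j\ge0),\qquad \theta_j=\frac{2\pi(j+1/r)}{n}\quad(j<0).$$

Put $\zeta_j=e^{i\theta_j}$ and $\Pi(\zeta)=\prod_j(\zeta-\zeta_j)$, and let $x$ have the coefficient $x_j=1/(\zeta_j\Pi'(\zeta_j))$ at $\theta_j$.

The sum $\sum_jx_j\zeta_j^k$ is the divided difference of $\zeta^{k-1}$ at these $n$ nodes. It vanishes for $0<k<n$ and has modulus one for $k=0,n$. Hence $w:=Ax$ has just two nonzero samples, and $\delta\le2/N$. Take $x_{\rm true}=0$, so that $y=w$.

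Since $\zeta_j-\zeta_l=2ie^{i(\theta_j+\theta_l)/2}\sin\frac{\theta_j-\theta_l}2$, the phase of $x_j$ is $u(-1)^je^{-in\theta_j/2}$ for a fixed unimodular $u$. The polynomial

$$Q(\theta)=u\,e^{-in\theta/2}\,\frac{\cos(n\theta/2-\pi/(2r))}{\cos(\pi/(2r))}\in\mathcal P[0,n]$$

interpolates these phases and has modulus at most one on the grid. Therefore $x$ solves basis pursuit on the grid. By the concavity of $\log\sin$,

$$\frac{|\Pi'(1)|}{n}=\prod_{1\le k<n/2}\frac{\sin(\pi(k-1/r)/n)}{\sin(\pi k/n)}\le\exp\Big(-\frac1r\int_{\pi/n}^{\pi/2}\cot s\,ds\Big)\le\Big(\frac\pi n\Big)^{1/r}.$$

This minimizer thus has a false line at $\theta=0$ of magnitude

$$|x_0|\ge\tfrac12(n/\pi)^{1/r}\,\delta. \tag{4}$$

We will see that removing the grid reduces the worst case amplification to at most a logarithm.

## IV. TRANSPORTATION DISTANCE IN A WINDOW

As in [1], let $T$ be the optimal cost of transport between nonnegative measures of equal mass, with unit cost $1-|a(\theta)^*a(\lambda)|$. For unequal masses, let

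$$\tilde T(\rho_0,\rho_1)=\inf_{\|\sigma_0\|_1=\|\sigma_1\|_1}T(\sigma_0,\sigma_1)+\|\rho_0-\sigma_0\|_1+\|\rho_1-\sigma_1\|_1.$$

**Definition 2:** The *cell* $I_\gamma$ is the closed arc of length $2\pi/N$ centered at $\gamma$. A *window of $M$ cells* is a set $J=\bigcup_{\gamma\in\Gamma}I_\gamma$ with $\Gamma\supseteq\Lambda$ and $|\Gamma|=M\ge1$. Write $I_\Lambda=\bigcup_{\lambda\in\Lambda} I_\lambda$, and put $t=N(\theta-\lambda)$ on $I_\lambda$. The error of $x$ in $J$ is

$$\mathcal E_J(x)=|x|(J\setminus I_\Lambda)+\sum_{\lambda\in\Lambda}\left(\Big||x|(I_\lambda)-|\alpha_\lambda|\Big|+\Big|\int_{I_\lambda}t\,d|x|\Big|+\int_{I_\lambda}t^2\,d|x|\right).$$

The four terms measure spurious mass, magnitude error, displacement and spread. Delete the mass in $J\setminus I_\Lambda$ and move the mass in each $I_\lambda$ to $\lambda$. Since $1-|a(\theta)^*a(\lambda)|\le t^2/24$, this shows that

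$$\tilde T(1_J|x|,\,|x_{\rm true}|)\le\mathcal E_J(x). \tag{5}$$

From now on, except in Theorem 8, we assume

$$N\ge N_0,\qquad \operatorname{dist}(\lambda,\lambda')\ge10\pi/N\quad\text{for distinct }\lambda,\lambda'\in\Lambda. \tag{6}$$

The set $\Lambda$ may be empty, and the sizes of the $\alpha_\lambda$ are unrestricted.

## V. WORST CASE ERROR BOUNDS FOR ARBITRARY TUNING

The usual proofs use a dual polynomial built for the signal. We instead start from the optimal dual polynomial *for the noise alone*, cut holes in it over $J$, and insert the polynomial for the signal in the holes.

The obstacle is that multiplication by a cutoff function raises the degree. To avoid this, we split the polynomial into two parts and shift their frequencies in opposite directions. For $Q=\sum_{k=0}^nc_kz^k$, put

$$Q_+=\sum_k\frac kn\,c_kz^k,\qquad Q_-=Q-Q_+.$$

Part 1) of the next lemma is Malik's inequality [12]. Both parts are proved in the Appendix.

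**Lemma 3:** *Let $Q\in\mathcal P[0,n]$ with $\|Q\|_\infty\le1$, and let $1\le D\le n/3$ be an integer.*

1) *$|Q_-|+|Q_+|\le1$ on $\mathbb T$.*

2) *There is $R\in\mathcal P[0,n]$ with $\|R\|_\infty\le2D/n$ such that*

$$Q_-p+Q_+\bar p-2R\operatorname{Re}p\in\mathcal P[0,n]\qquad\text{for all }p\in\mathcal P[0,D].$$

### A. Bounding the local transportation cost

Let $\omega(\theta)=\min\{1,N^2\operatorname{dist}(\theta,\Lambda)^2\}$, with $\omega=1$ if $\Lambda$ is empty.

**Lemma 4 (Main Lemma):** *For every window $J$ of $M$ cells there is $p\in\mathcal P[0,n]$, with real part $\chi$, that has the following properties.*

a) *$|p|^2\le\chi\le1$ on $\mathbb T$, $\chi\ge1/2$ on $J$, and $\int p=\int\chi\le CM/N$.*

b) *For every $Q\in\mathcal P[0,n]$ with $\|Q\|_\infty\le1$ there is a function $S$ with $\|S\|_\infty\le2$ such that*

$$\tilde Q=Q-Q_-p-Q_+\bar p+\chi S$$

*belongs to $\mathcal P[0,n]$ and satisfies*

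$$\tilde Q(\lambda)=\alpha_\lambda/|\alpha_\lambda|\quad(\lambda\in\Lambda),\qquad |\tilde Q|\le1-c\chi\omega.$$

c) *Any values of $H(\lambda)$ and $\partial H(\lambda)$, $\lambda\in\Lambda$, of modulus at most $2$ are attained by some $H\in\mathcal P[0,n]$ with $|H|\le C\chi$.*

*Proof:* The construction is given in Appendix B. ∎

The error is now bounded by the dual value lost in passing from $Q$ to $\tilde Q$.

**Proposition 5:** *Let $q$ be a maximizer in (3) for the data $w$, and put $V=W-\tau Q$. Every solution of (2) for the data (1) satisfies*

$$\mathcal E_J(x_{\rm est})\le CM\tau+CN\left(\Big|\int\bar p\,\overline{Q_-}V\Big|+\Big|\int p\,\overline{Q_+}V\Big|+\int\chi|V|\right). \tag{7}$$

*Proof:* Write $x=x_{\rm est}$, $r=y-Ax$, and $dx=\varsigma\,d|x|$ with $|\varsigma|=1$. Take $\tilde Q=A^*\tilde q$ from Lemma 4 and set

$$B=\int\big(1-\operatorname{Re}\overline{\tilde Q}\varsigma\big)\,d|x|\ \ge\ c\int\chi\omega\,d|x|. \tag{8}$$

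Adding $x_{\rm true}$ to a minimizer for the data $w$ gives a competitor for the data $y$. Hence

$$\|x\|_1+\operatorname{Re}\tilde q^*r-\frac\tau2\|\tilde q\|_2^2\le F_\tau(y)\le\|x_{\rm true}\|_1+\operatorname{Re}q^*w-\frac\tau2\|q\|_2^2. \tag{9}$$

Since $\tilde q^*Ax_{\rm true}=\|x_{\rm true}\|_1$, this rearranges to

$$B\le\operatorname{Re}(q-\tilde q)^*(w-\tau q)+\frac\tau2\|q-\tilde q\|_2^2.$$

We have $|Q-\tilde Q|\le3|p|$, so $\|q-\tilde q\|_2^2\le9N\int\chi\le CM$. The formula for $Q-\tilde Q$ now bounds $B$ by the right side of (7). By (8), the spurious mass and the spread in $\mathcal E_J(x)$ are at most $CB$.

For the other two terms, let $b=s_\lambda+s'_\lambda t$ on $I_\lambda$ and $b=0$ off $I_\Lambda$. Choose the signs $s_\lambda,s'_\lambda\in\{\pm1\}$ so that those terms sum to $\int b\,d|x|-\int b\,d|x_{\rm true}|$.

By Lemma 4c), choose $H$ with the same values and first derivatives as $b\tilde Q$ on $\Lambda$. Taylor's formula and Bernstein's inequality give $|H-b\tilde Q|\le Ct^2$ on each $I_\lambda$. Together with $|H|\le C\chi$, this yields $|H-b\tilde Q|\le C\chi\omega$ on $\mathbb T$. Therefore

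$$|b-\operatorname{Re}\bar H\varsigma|\le C\big(1-\operatorname{Re}\overline{\tilde Q}\varsigma\big).$$

Since $\int\bar H\,dx_{\rm true}=\int b\,d|x_{\rm true}|$, we obtain

$$\int b\,d|x|-\int b\,d|x_{\rm true}|\le CB+\operatorname{Re}\int\bar H\,d(x-x_{\rm true})\le CB+CN\int\chi\,|W-A^*r|.$$

Finally, $\|A^*r\|_\infty\le\tau$ gives $|W-A^*r|\le|V|+2\tau$, and (7) follows. ∎

This yields the first of our main results.

**Theorem 6:** *Assume (6). For every $w\in\mathbb C^N$, every $\tau\ge0$, every solution of (2), and every window $J$ of $M$ cells,*

$$\tilde T(1_J|x_{\rm est}|,|x_{\rm true}|)\le\mathcal E_J(x_{\rm est})\le CM\Big(\tau+\|A^*w\|_\infty\log\big(e+\tfrac NM\big)\Big).$$

*Proof:* Let $\delta=\|W\|_\infty$. If $\tau\ge\delta$, then $\tau q=w$ and $V=0$. Otherwise $|V|\le2\delta$. By (5) and (7), it suffices to show that $N\int|p|\le CM\log(e+N/M)$. This is clear if $M>N$.

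Let $M\le N$. As a polynomial in $z$, $p$ has positive real part in the open unit disc. For $0<s<1$, the mean value property of $p^s$ gives

$$(1-s)\int|p|\le\cos\frac{\pi s}2\int|p|^s\le\operatorname{Re}\int p^s=\Big(\int\chi\Big)^s\le C\Big(\frac MN\Big)^s.$$

Take $1-s=1/\log(e^2N/M)$. ∎

The theorem is deterministic, so $\tau$ may depend on the data. In particular, it applies to the constrained problem with any $\epsilon$. The bound does not involve the amplitudes, whereas the bounds of [1] contain the intercoherence term $\mu_\Lambda\|x_{\rm true}\|_1$.

## VI. ERROR BOUNDS FOR RANDOM NOISE

The logarithm comes from the tails of $p$, and it disappears on averaging over shifts of the noise in frequency. Let $w^\phi_k=e^{ik\phi}w_k$. We call a random vector $w$ *modulation invariant* if every $w^\phi$ has the same law as $w$. Independent circularly symmetric samples have this property, with no assumption on their tails.

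**Theorem 7:** *Assume (6), and fix $\tau\ge0$ and a window $J$ of $M$ cells. For any $w\in\mathbb C^N$, let $x^\phi$ be a measurable choice of solutions of (2) for the data $Ax_{\rm true}+w^\phi$. Then*

$$\left(\int\mathcal E_J(x^\phi)^2\,dm(\phi)\right)^{1/2}\le CM\Big(\tau+\frac{\|w\|_2}{\sqrt N}\Big). \tag{10}$$

*Consequently, if $w$ is modulation invariant and $\mathbb E\|w\|_2^2=N\sigma^2$, then every measurable choice of $x_{\rm est}$ satisfies*

$$\big(\mathbb E\,\mathcal E_J(x_{\rm est})^2\big)^{1/2}\le CM(\tau+\sigma). \tag{11}$$

*Proof:* If $q$ is optimal in (3) for $w$, then $q^\phi$ is optimal for $w^\phi$. Modulation translates $Q_-$, $Q_+$ and $V$ by $\phi$, while $p$ stays fixed. As functions of $\phi$, the three integrals in (7) are therefore correlations of $\bar p$, $p$ and $\chi$ with functions bounded in modulus by $|V|$.

Since $\chi\ge0$, its Fourier coefficients have modulus at most $\int\chi$. Since $p$ has only nonnegative frequencies and a real mean, its coefficients have modulus at most $2\int\chi\le CM/N$. By Parseval's identity, each correlation has $L^2(m)$ norm at most $C(M/N)\|V\|_{L^2}$. As $\|V\|_{L^2}\le\|w\|_2/\sqrt N+\tau$, this proves (10). Squaring, taking expectations and using the invariance gives (11). ∎

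Take $\tau=0$ and $J=I_\Lambda$. The error at the lines is then $O(L\sigma)$, compared with $O(L\sigma\sqrt{\log N})$ in Theorem 1, and no knowledge of $\sigma$ is used. The price is spurious mass elsewhere, which the tuned method suppresses. The next theorem describes that mass.

**Theorem 8:** *There is a universal constant $\kappa\in[\sqrt\pi/4,\sqrt\pi/2]$ with the following property. Let $(w_k)$ be a stationary circular Gaussian process with*

$$\mathbb E\,w_k\bar w_l=\int e^{i(k-l)\theta}f(\theta),\qquad 0\le f\in L^1(m).$$

*For each $N$, let $x_{\rm true}$ be any measure with $\|x_{\rm true}\|_1=o(N)$, and let $x_{\rm est}$ be any solution of (2) with $\tau=0$ and $y=Ax_{\rm true}+(w_0,\dots,w_n)^T$. Then, almost surely,*

$$\frac1N|x_{\rm est}|\ \longrightarrow\ \kappa\sqrt f\,dm\qquad\text{in the weak}^*\text{ topology}.$$

*Proof:* This is carried out in Appendix C. ∎

A fixed finite sum of sinusoids has $\|x_{\rm true}\|_1=O(\sqrt N)$ and is covered. Some consequences and limitations follow.

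**Remark 9:** The order in (11) cannot be improved. For one strong line without noise, the magnitude error equals $\tau$. For pure white Gaussian noise and $\tau=0$, Appendix C gives $\mathbb E\|x_{\rm est}\|_1\ge\sqrt\pi N\sigma/4$. The expected error in $M$ nonoverlapping cells, averaged over their translates, is therefore at least $\sqrt\pi M\sigma/4$.

**Remark 10:** The lines can be read from the estimate without knowing $\Lambda$. Let $\tau=0$. By Theorem 6, every cell disjoint from $I_\Lambda$ has mass at most $C(L+1)\|W\|_\infty\log N$. A heavier cell meets some $I_\lambda$, and the concentric arc of three times its length contains $I_\lambda$. All these arcs lie in one fixed window of $5L$ cells.

For a fixed sum of sinusoids in white Gaussian noise, (11) then shows that the mass and centroid of such an arc give the amplitude and frequency with errors $O(N^{-1/2})$ and $O(N^{-3/2})$ in probability. These are the Cramér–Rao orders, classically attained by nonlinear least squares.

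**Remark 11:** As noted in [1], the restricted isometry property fails for this dictionary because nearby atoms can cancel. At the scale of cells, ℓ₁ estimates cannot cancel in this way. Any solution $x$ of (2), for any data, solves basis pursuit for the data $Ax$. Apply (10) to its translates, with $\Lambda=\emptyset$, $M=1$ and $\tau=0$. This gives

$$N\int|x|(I_\theta)^2\,dm(\theta)\le C\|Ax\|_2^2,$$

with no assumption of sparsity or separation.

**Remark 12:** By (4), Theorem 6 fails on grids with $K=rn$ points and fixed $r\ge2$. Theorems 6 and 7 do hold on equispaced grids that contain $\Lambda$ and have $K\ge N^{3/2}$ points. Indeed, a second order expansion at the maximum shows that $\|P\|_\infty\le(1+C/N)\max_{\rm grid}|P|$ on $\mathcal P[0,n]$. By (3), the optimal value on the grid for the data $w$ then exceeds $F_\tau(w)$ by at most $CF_\tau(w)/N\le C\|w\|_2/\sqrt N$. This term is added to (9), and $\|A^*r\|_\infty\le\tau$ becomes $\|A^*r\|_\infty\le2\tau$. The proofs are otherwise unchanged.

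**Remark 13:** The constants produced by our proof are far too large for numerical use. We have not determined $\kappa$, nor whether the logarithm in Theorem 6 is necessary.

## VII. CONCLUSION

Gridless ℓ₁ minimization does not need a noise level in order to estimate separated spectral lines. When it fits white noise exactly, its magnitude still represents the lines with errors of the optimal order. For stationary Gaussian noise, the mass spent on the noise is distributed as the square root of the noise spectrum.

## VIII. APPENDIX

### A. Proof of Lemma 3

1) Let $|\xi|>1$. The zeros $z_j$ of $Q-\xi$, as a polynomial in $z$, lie outside the closed unit disc. Thus, for $|z|=1$,

$$\operatorname{Re}\frac{Q_+}{Q-\xi}=\frac1n\sum_j\operatorname{Re}\frac z{z-z_j}\le\frac12,$$

which means $|Q_+|\le|Q_--\xi|$. Also $|Q_-|\le1$, because $Q_-=\mathcal F_n*Q$. At a given point, choose $\xi$ with the phase of $Q_-$ and let $|\xi|\downarrow1$.

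2) Put

$$R=\frac Dn\big((z^D+z^{n-D})\mathcal F_D\big)*Q.$$

Then $\|R\|_\infty\le2D/n$. The $k$th coefficient of $R$ is $kc_k/n$ for $k\le D$ and $(n-k)c_k/n$ for $k\ge n-D$. Hence $Q_--R\in\mathcal P[0,n-D]$ and $Q_+-R\in\mathcal P[D,n]$. The expression in the lemma equals $(Q_--R)p+(Q_+-R)\bar p$, and both terms lie in $\mathcal P[0,n]$. ∎

### B. Proof of Lemma 4 (Main Lemma)

We need interpolants that stay away from the band edges, and an analytic cutoff. Let $\mathcal M$ be the span of the $z^k$ with $N/25\le k\le n-N/25$.

**Lemma 14:** *Assume (6). There is an absolute constant $c_0\in(0,1)$ such that:*

1) *Some $U\in\mathcal M$ satisfies $U(\lambda)=\alpha_\lambda/|\alpha_\lambda|$ on $\Lambda$ and $|U|\le1-c_0\omega$.*

2) *Any values of $P(\lambda)$ and $\partial P(\lambda)$, $\lambda\in\Lambda$, of modulus at most one are attained by some $P\in\mathcal M$ with $\|P\|_\infty\le C$.*

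*Proof:* If $\Lambda$ is empty, take $U=P=0$. Otherwise let $f_0=\lfloor0.45N\rfloor$. For large $N$ we have $z^{\lfloor n/2\rfloor}\mathcal P[-f_0,f_0]\subset\mathcal M$. After adjusting the data for this unimodular factor, we may work in $\mathcal P[-f_0,f_0]$.

For 1) we use [2, Lemma 2.4]. For $f_0\ge128$ and points separated by at least $4\pi/f_0$, it provides an interpolant in $\mathcal P[-f_0,f_0]$ of any unimodular values. With $s=f_0\operatorname{dist}(\theta,\Lambda)/(2\pi)$, its modulus is at most $1-C_as^2$ for $s\le0.16$ and at most $1-C_b$ otherwise, where $C_a,C_b>0$ are absolute. Since $f_0\ge0.4N$, condition (6) gives the required separation, and 1) follows.

For 2), let $k=\lceil N/5\rceil$ and $\Phi=\mathcal F_k/k$, so that $\Phi(0)=1$. If $\lambda'$ is the $j$th neighbor of $\lambda$ on either half circle, then $\Phi(\lambda-\lambda')\le1/(4j^2)$. The symmetric matrix $(\Phi(\lambda-\lambda'))$ therefore has off-diagonal row sums at most $\pi^2/12<1$. The same decay gives $\sum_\lambda\Phi(\theta-\lambda)\le C$.

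Inverting the matrix gives polynomials $\ell_\lambda$ of degree at most $N/5$ that equal one at $\lambda$, vanish on the rest of $\Lambda$, and satisfy $\sum_\lambda|\ell_\lambda|\le C$. Take

$$P=\sum_\lambda b_\lambda\ell_\lambda+\sum_\lambda b'_\lambda\,\ell_\lambda^2\,\sin\big(\lfloor N/20\rfloor(\theta-\lambda)\big),$$

which has degree at most $f_0$. The $b_\lambda$ are the prescribed values. Each $b'_\lambda$ then corrects the derivative at $\lambda$ without affecting the other data. Bernstein's inequality for the first sum gives $|b'_\lambda|\le C$. ∎

The cutoff adapts Fatou's construction of peak functions (see [13]).

**Lemma 15:** *Let $0<\eta<1$ and $1\le D\le N$. There is $p\in\mathcal P[0,D]$ with $|p|^2\le\operatorname{Re}p$ on $\mathbb T$, with $|1-p|\le\eta$ on $J$, and with real mean $0<\int p\le9M/(\eta^2D)$.*

*Proof:* Let $J'$ be the closed $2\pi/(\eta D)$-neighborhood of $J$, so that $m(J')\le3M/(\eta D)$. By the Weierstrass theorem, there is a positive trigonometric polynomial $u$ with $u\ge2/\eta$ on $J'$ and $\int u\le3m(J')/\eta$. Let $h$ be the polynomial in $z$ with real part $u$ and constant term $\int u$.

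The function $p_0=h/(1+h)$ is analytic on the closed unit disc. It takes values in the convex set $\{\zeta:|\zeta|^2\le\operatorname{Re}\zeta\}$, and its mean is positive and at most $\int u$. Moreover, $|1-p_0|\le1$ everywhere and $|1-p_0|\le\eta/2$ on $J'$. Since $\mathcal F_D$ has mass at most $\eta/2$ outside $|\theta|\le2\pi/(\eta D)$, the polynomial $p=\mathcal F_D*p_0$ has the stated properties. ∎

We now prove Lemma 4. Fix an integer $j$ with $(1-c_0^2/4)^j\le1/4$. Let $\eta\le1/(25(j+1))$ be a small absolute constant, to be chosen below. Until then, the constants $C$ do not depend on $\eta$. Put $D=\lfloor\eta n\rfloor$, and take $N_0$ so large that $D\ge\eta N/2$. Let $p$ be given by Lemma 15 and put $\chi=\operatorname{Re}p$. Multiplication by $\chi$ or by $\chi^{j+1}$ maps $\mathcal M$ into $\mathcal P[0,n]$.

*Cutting the holes.* By Lemma 3,

$$G=Q_-(1-p)+Q_+(1-\bar p)+2\chi R$$

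lies in $\mathcal P[0,n]$. Since $|1-p|^2\le1-\chi$, it satisfies

$$|G|\le\sqrt{1-\chi}+4\eta\chi. \tag{12}$$

*Inserting the peaks.* Put $Z=G-(1-\chi^{j+1})U$. On $J$ we have $|1-p|\le\eta$. Also $\|R\|_\infty\le2\eta$, and $\|\partial^kp\|_\infty\le\eta^k$ by Bernstein's inequality. The product rule therefore gives

$$|\partial^kZ|\le C\eta\quad\text{on }J,\qquad k=0,1,2.$$

By Lemma 14, there is $P\in\mathcal M$ with $\|P\|_\infty\le C\eta$ that has the same values and first derivatives as $-Z/\chi$ on $\Lambda$. Define

$$\tilde Q=G+\chi^{j+1}U+\chi P=U+(Z+\chi P)\in\mathcal P[0,n].$$

This has the form required in b), with $S=2R+\chi^jU+P$, and it agrees with $U$ on $\Lambda$.

*Bounding the modulus.* The function $Z+\chi P$ and its first derivative vanish on $\Lambda$. Where $\omega<1$, Taylor's formula thus gives

$$|\tilde Q|\le1-c_0\omega+C\eta\omega.$$

Where $\omega=1$, (12) gives

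$$|\tilde Q|\le\sqrt{1-\chi}+(1-c_0)\chi^{j+1}+C\eta\chi.$$

If $1-\chi\le c_0^2/4$, the first two terms sum to at most $1-c_0/2$. Otherwise $\chi^j\le1/4$, and they sum to at most $1-\chi/2+\chi/4$.

Now fix $\eta$ so small that $C\eta\le c_0/8$ in these estimates and $\|S\|_\infty\le2$. Then $|\tilde Q|\le1-c_0\chi\omega/8$ everywhere, which proves b).

With $\eta$ fixed, a) follows from Lemma 15. For c), take $H=\chi P$ with a new $P\in\mathcal M$ from Lemma 14. The required values and derivatives of $P$ are bounded, because $\chi\ge1/2$ and $|\partial\chi|\le1$ on $\Lambda$. ∎

### C. Proof of Theorem 8

Let $(g_k)_{k\in\mathbb Z}$ be independent standard circular Gaussian variables. For $P=\sum P_kz^k\in L^2(m)$, put $\mathsf G(P)=\sum\bar P_kg_k$. Define

$$v(N)=\mathbb E\max\{\operatorname{Re}\mathsf G(P):P\in\mathcal P[0,N-1],\ \|P\|_\infty\le1\}.$$

This quantity is nondecreasing in $N$, and any $N$ consecutive frequencies give the same value.

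The maximizer $P^\circ=\sum c_jz^j$ is almost surely unique, since a support function is differentiable almost everywhere. It therefore commutes with modulation of $g$. Modulation invariance gives

$$\mathbb E\,\bar c_jg_k=0\quad(j\ne k),\qquad\text{and hence}\qquad\mathbb E\operatorname{Re}\mathsf G(\psi P^\circ)=v(N)\int\psi \tag{13}$$

for every real $\psi\in L^2(m)$.

*Step 1: $\sqrt\pi/4\le v(N)/\sqrt N\le\sqrt\pi/2$.* Let $Y=N^{-1/2}\sum_{k=0}^ng_kz^k$. On $\mathcal P[0,n]$ we have $\mathsf G(P)=\sqrt N\int\bar PY$, and $\mathbb E|Y|=\sqrt\pi/2$ gives the upper bound.

For the lower bound, take $k=\lceil N/2\rceil$ and the feasible polynomial $P=(z^{k-1}\mathcal F_k)*(Y/|Y|)$. Gaussian regression gives

$$\mathbb E\,\frac{\overline{Y(\theta')}}{|Y(\theta')|}Y(\theta)=\frac{\sqrt\pi}2\,\mathbb E\,\overline{Y(\theta')}Y(\theta).$$

The coefficients of $\mathcal F_k$ sum to $k$, so $\mathbb E\int\bar PY=\sqrt\pi k/(2N)\ge\sqrt\pi/4$.

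*Step 2: $\kappa=\lim v(N)/\sqrt N$ exists.* Fix $N_1$ and $D$, and divide $\mathbb T$ into $k$ equal arcs $E_l$. The functions $\sqrt k\,1_{E_l}z^{kj}$, $j\in\mathbb Z$, form an orthonormal basis. Their images $g^{(l)}_j$ under $\mathsf G$ are thus independent standard Gaussian variables.

Let $c^{(l)}$ be the maximizing coefficients for the problem of size $N_1$ with data $g^{(l)}$. Put $\psi_l=\mathcal F_{kD}*1_{E_l}$ and

$$P=\sum_l\psi_l\sum_{j=0}^{N_1-1}c^{(l)}_jz^{kj}.$$

The $\psi_l$ are nonnegative and sum to one, so $\|P\|_\infty\le1$. The frequencies of $P$ lie among $k(N_1+2D)$ consecutive integers. By (13) and independence, $c_j^{(l)}$ is uncorrelated with every basis variable other than $g^{(l)}_j$. Hence

$$v\big(k(N_1+2D)\big)\ge\mathbb E\operatorname{Re}\mathsf G(P)=\sqrt k\,v(N_1)\sum_l\int_{E_l}\psi_l.$$

The last sum is at least $\int\mathcal F_{kD}(\theta)\,(1-k|\theta|/2\pi)_+$. Restricting to $|\theta|\le2\pi/(k\sqrt D)$ bounds it below by $1-2/\sqrt D$. Letting $k\to\infty$ and using the monotonicity of $v$ gives

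$$\liminf_{N\to\infty}\frac{v(N)}{\sqrt N}\ge\Big(1-\frac2{\sqrt D}\Big)\frac{v(N_1)}{\sqrt{N_1+2D}}.$$

Take the upper limit as $N_1\to\infty$, and then let $D\to\infty$.

*Step 3: weighted norms.* For a strictly positive trigonometric polynomial $h$, define the norm

$$\nu_h(y)=\min_{Ax=y}\int h\,d|x|=\max_{|Q|\le h}\operatorname{Re}q^*y\ \le\ \|h\|_\infty\sqrt N\,\|y\|_2. \tag{14}$$

We claim that, almost surely,

$$\nu_h(w)/N\to\kappa\int h\sqrt f. \tag{15}$$

Realize the process as $w_k=\mathsf G(bz^k)$ with $b=\sqrt f$. Then $q^*w=\sqrt N\,\mathsf G(bQ)$.

First suppose that $b$ is a nonnegative trigonometric polynomial, and let $d$ bound the degrees of $b$ and $h$. Then

$$v(N-2d)\int bh\ \le\ \frac{\mathbb E\,\nu_h(w)}{\sqrt N}\ \le\ v(N+2d)\int bh. \tag{16}$$

For the lower bound, take $Q=hP^\circ$, where $P^\circ$ is the maximizer over $\mathcal P[d,n-d]$, and use (13).

For the upper bound, the middle expression is at most $\Psi(bh)$, where

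$$\Psi(u)=\mathbb E\max\{\operatorname{Re}\mathsf G(P):P\in\mathcal P[-d,n+d],\ |P|\le u\}.$$

The functional $\Psi$ is concave, positively homogeneous and translation invariant. The average of $2d+1$ equispaced translates of $bh$ is the constant $\int bh$. Thus $\Psi(bh)\le\Psi(1)\int bh$, which proves (16).

As a function of $g$, the quantity $\nu_h(w)/N$ is Lipschitz with constant $\|bh\|_\infty/\sqrt N$. Gaussian concentration and the Borel–Cantelli lemma turn (16) into (15).

For general $b$, let $b'$ be a Fejér mean of $b$ and put $w'_k=\mathsf G(b'z^k)$. The process $w-w'$ is a moving average of $g$, and so it is stationary and ergodic. By (14) and the ergodic theorem, almost surely

$$\limsup_{N\to\infty}\frac{|\nu_h(w)-\nu_h(w')|}N\le\|h\|_\infty\|b-b'\|_{L^2}.$$

Letting $b'\to b$ in $L^2$ proves (15).

*Step 4: the minimizers.* Since $\nu_h(Ax_{\rm true})\le\|h\|_\infty\|x_{\rm true}\|_1=o(N)$, the limit (15) also holds with $y$ in place of $w$. We have $\|x_{\rm est}\|_1=\nu_1(y)$. For a real trigonometric polynomial $\psi$ with $\|\psi\|_\infty<1$, feasibility of $x_{\rm est}$ in (14) gives

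$$\nu_{1+\psi}(y)-\nu_1(y)\ \le\ \int\psi\,d|x_{\rm est}|\ \le\ \nu_1(y)-\nu_{1-\psi}(y).$$

After division by $N$, both outer expressions converge almost surely to $\kappa\int\psi\sqrt f$. Apply this to $\frac12\cos k\theta$ and $\frac12\sin k\theta$ for all integers $k\ge0$. Every Fourier coefficient of the nonnegative measures $|x_{\rm est}|/N$ then converges to that of $\kappa\sqrt f\,dm$, which proves the weak* convergence. ∎
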